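# What a Training-Free Lift Can Read and Steer under Random Sparse Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Random nonlinear lifts have been proposed as a training-free alternative to sparse autoencoders for activation steering, on the grounds that they expose signal hidden by superposition. We determine how much they expose, and whether any other training-free map exposes more. In our model, $n$ independent bounded features, $k$ of them active on average, are stored along Gaussian directions in $\mathbb R^d$, with $k\ll d\ll n$. All sizes are polynomial in $d$ and avoid explicit thresholds. The noise is Gaussian, has energy comparable to the signal, and either fluctuates in level or has a fixed level with $k\gg\sqrt d$.

We prove a *window law*. In the limit, the functions of a feature $z$ that the best training-free lift of width $m$ makes linearly readable in mean square are exactly the combinations of the powers $z^p$ with
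$$nk^{p-1}\ll\min(m,d^p).$$
One random LeakyReLU layer with biases attains this optimum, so no depth or nonlinearity does better. For conjunctions of features, the widths multiply. For first-order steering, measured up to a scalar gain, the same law holds with $m/d$ in place of $m$. Thus binary features with $nk\ll d^2$ cost width $nk$ to read and $dnk$ to steer, while continuously distributed features are not fully recovered at any polynomial width. The reading law also holds without noise, provided that $k\ge d^{1/2+c}$, the amplitudes take infinitely many values, and the lift's Lipschitz constant and the readout weights are polynomially bounded.

## 1 Introduction

Activation steering controls a language model by editing its hidden states, usually along a difference-in-means (DiM) vector [1, 2]. The superposition hypothesis [3] suggests a limit to such linear methods. A layer stores many more features than it has dimensions, so a linear readout of one feature also responds to the others. Sparse autoencoders (SAEs) address this with a learned map into a wider space, where steering can then take place [4].

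Pham et al. [5] proposed to skip the learning. Their method, HiDRA, lifts activations through a random LeakyReLU layer, steers there, and projects back. They give conditions under which the lifted class means differ through second-order structure, and they leave the choice of projection parameters and of other randomized maps to future work. Their analysis does not say how much of a feature the lift reveals at a given width. This is the question that decides whether a random lift can replace an SAE: *what can a map chosen without knowledge of the feature directions undo of superposition?*

We answer it for a random sparse model. Two obstructions are present. Low powers of a feature are swamped by interference from the other features. High powers are spread over so many tensor directions that a lift of limited width misses them. The powers in between can be read, and asymptotically nothing else can.

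**Contributions.** The results concern Gaussian directions, independent sparse features, and polynomial sizes away from thresholds (Definition 3.1 and Assumption 3.2). Items 1 to 3 also need the noise condition of Assumption 3.3.

1. We find the exact limiting error of the best training-free lift for every conjunctive behavior of finitely many features, and show that a random LeakyReLU layer with biases attains it (Theorem 3.4). The lower bound allows arbitrary lifts and unbounded readout weights.
2. We prove the corresponding law for the shape of a steering displacement (Theorem 4.2). The lower bound covers HiDRA at every strength and with every steering vector. It is attained at small strength once biases are added.
3. We derive the width needed for binary features, an error floor for graded features, and an exact formula for the best Fisher ratio on a family of two-class behaviors (Section 5).
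4. We remove the noise from the reading law when $k\ge d^{1/2+c}$, the amplitude law has infinite support, and Lipschitz constants and weights are polynomially bounded (Theorem 3.6).

**Organization.** Section 2 gives background. Sections 3 and 4 state the laws for reading and steering, and Section 5 draws consequences. Section 6 discusses related work and Section 7 concludes. All proofs are in the Appendix.

**Notation.** Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. The positive constants $c,C$ do not depend on $d$ and may change between occurrences. For a multi-index $p$, we write $|p|=\sum_rp_r$, $p!=\prod_rp_r!$ and $t^p=\prod_rt_r^{p_r}$. Tensor norms are Frobenius norms. The symbols $o_P$ and $O_P$ refer to the randomness of the feature directions and the lift.

## 2 Background

### 2.1 Activation Steering in a Lifted Space

A *lift* of width $m$ is a measurable map $\phi:\mathbb R^d\to\mathbb R^m$. Let $\sigma$ be the LeakyReLU with a fixed slope $s\in(0,1)$. Let $A\in\mathbb R^{m\times d}$ and $b\in\mathbb R^m$ have independent standard Gaussian entries. The *random lift* and its steering map are
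$$\phi(x)=\sigma(Ax+\sqrt k\,b),\qquad T_\omega(x)=A^\dagger\big(\sigma^{-1}(\phi(x)+\omega)-\sqrt k\,b\big),\quad\omega\in\mathbb R^m. \tag{1}$$
Here $\sqrt k$ is the order of the activation norm. HiDRA takes $b=0$ and lets $\omega$ be a multiple of the lifted DiM vector.

### 2.2 Linear Representation and Superposition

Under superposition, an activation is a sparse combination of more than $d$ directions. Recovery of a feature is commonly measured by the fraction of its variance that a decoder explains [6]. We use decoders that are linear in the lifted space, since these are what DiM scores and Fisher discriminants provide.

## 3 Reading Features in a Lifted Feature Space

### 3.1 Setup: The Sparse Superposition Model

**Definition 3.1 (Sparse superposition model).** Fix a law $\mu$ on $[-1,1]\setminus\{0\}$ and put $\theta=k/n$. The dictionary $V=(v_1,\dots,v_n)$ has independent $\mathcal N(0,I_d/d)$ columns and is drawn once. An activation is
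$$x=\sum_{j=1}^n z_jv_j+\sqrt{\tau k/d}\;\xi .$$
The features $z_j$ are independent. Each is zero with probability $1-\theta$ and has law $\mu$ otherwise. The vector $\xi\sim\mathcal N(0,I_d)$ and the noise level $\tau\ge0$ are independent of everything else, and $\tau$ has a fixed law. A lift is *training-free* if it is independent of $V$.

This is the sparse model that Pham et al. relax to Gaussian features. Define the *cost* of the power $p$ as
$$N_p:=nk^{p-1}.$$

**Assumption 3.2 (Scaling).** We have $d^c\le k\ll d\ll n\le d^C$ and $d\le m\le d^C$. For all fixed positive integers $p,p_1,\dots,p_q$, each of the ratios $d^p/N_p$, $m/(N_{p_1}\cdots N_{p_q})$ and $m/(dN_p)$ tends to $0$ or to $\infty$.

If $k,n,m$ are powers of $d$, the condition on ratios holds for almost all exponents.

**Assumption 3.3 (Noise).** One of the following holds.

- (a) $\tau$ is a positive constant and $k\gg\sqrt d$.
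- (b) $\tau$ has a continuous density with compact support in $(0,\infty)$.

The noise may be an arbitrarily small fixed fraction of the signal.

### 3.2 The Window Law

Fix $q\ge1$ and $g\in L^2(\mu^q)$ of unit norm. Consider the behavior
$$Y_g=g(z_1,\dots,z_q)\,\mathbf 1\{z_1\cdots z_q\ne0\},$$
which has $\mathbb EY_g^2=\theta^q$. Its relative reading error is
$$\mathcal E_\phi(g)=\theta^{-q}\inf_{w,w_0}\mathbb E\big[(w^\top\phi(x)+w_0-Y_g)^2\,\big|\,V,\phi\big].$$
The readout may depend on $V$, as if it were fitted on unlimited data.

Let $p_*$ be the least $p$ with $N_p\ll d^p$, and let $p_*=\infty$ if there is none. Since $d\ll n$, we have $p_*\ge2$. Define the finite *window* and the distance to it by
$$\mathcal W_q=\Big\{p\in\mathbb N^q:\ \min_rp_r\ge p_*,\ \ \prod_rN_{p_r}\ll m\Big\},\qquad
\delta_q(g)=\operatorname{dist}^2_{L^2(\mu^q)}\big(g,\operatorname{span}\{t^p:p\in\mathcal W_q\}\big).$$
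In particular, $\mathcal W_1=\{p:N_p\ll\min(m,d^p)\}$.

**Theorem 3.4 (Window law).** *Under Assumptions 3.2 and 3.3:*

1. *Every training-free lift of width $m$ satisfies $\mathcal E_\phi(g)\ge\delta_q(g)-o_P(1)$.*
2. *The random lift (1) satisfies $\mathcal E_\phi(g)\to\delta_q(g)$ in probability.*

The proof is in Appendices B.1 and B.2.

**Remark 3.5 (The two edges of the window).** The readout $(v_1^\top x)^p$ equals $z_1^p$ up to interference of mean square about $(k/d)^p$. Forming it from $m$ random neurons adds an error of mean square about $k^p/m$. Both errors occur on every input, while the signal occurs on a fraction $k/n$ of inputs. Comparing them with $k/n$ gives the two edges. The lower bound shows that no training-free lift avoids either error. Its proof also applies to lifts that depend on all the other directions $v_{q+1},\dots,v_n$.

### 3.3 The Noise Is Not the Obstruction

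**Theorem 3.6 (Window law without noise).** *Let Assumption 3.2 hold, with $k\ge d^{1/2+c}$. Let $\tau\ge0$ be a constant, possibly zero, and let $\mu$ have infinite support. Restrict the infimum defining $\mathcal E_\phi$ to $|w|\le d^C$. Then part 1 of Theorem 3.4 holds for every training-free lift that is $d^C$-Lipschitz, and part 2 holds as stated. The exponents $C$ are arbitrary but fixed.*

The proof, in Appendix B.3, shows that the unknown background features smooth a training-free readout in the same way as Gaussian noise.

## 4 Steering Features in a Lifted Feature Space

We now ask for the displacement $Y_gv_\star$, where $q=1$ and $\star\in\{1,2\}$. For $\star=1$, this edits a feature along its own direction, as in rescaling or ablation. For $\star=2$, it adds a second direction when the first feature is present.

**Definition 4.1 (Steering family).** A *training-free steering family of width $m$* is a set $\mathcal F$ of vector fields on $\mathbb R^d$, independent of $V$, contained in one of the following spaces:

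- a linear space of dimension at most $m$;
- the space of fields $\sum_{j\le m}e_j\,\eta_j(a_j^\top x)$, where $a_j,e_j\in\mathbb R^d$ are fixed and the $\eta_j$ are arbitrary measurable functions of polynomial growth.

Its error is $\mathcal E^{\rm st}_{\mathcal F}(g)=\theta^{-1}\inf_{f\in\mathcal F}\mathbb E\big[|f(x)-Y_gv_\star|^2\,\big|\,V,\mathcal F\big]$.

The first type contains the first-order displacements $\mathrm D\psi(\phi(x))\,\omega$ of every scheme that lifts by a training-free $\phi$, adds $\omega$, and decodes by a differentiable training-free $\psi$. The second type contains
$$\mathcal F_{\rm rand}=\{(T_\omega(x)-x)/\alpha:\ \omega\in\mathbb R^m,\ \alpha>0\},$$
with or without biases, because $A^\dagger A=I$. The free gain $1/\alpha$ means that we measure the shape of the edit and not its size.

**Theorem 4.2 (Steering costs $d$ times as much as reading).** *Under Assumptions 3.2 and 3.3, let $\delta^{\rm st}(g)$ be the squared $L^2(\mu)$-distance from $g$ to*
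$$\operatorname{span}\{t^p:\ N_p\ll\min(m/d,\ d^p)\}.$$

1. *Every training-free steering family of width $m$ satisfies $\mathcal E^{\rm st}_{\mathcal F}(g)\ge\delta^{\rm st}(g)-o_P(1)$.*
2. *With the biases in (1), $\mathcal E^{\rm st}_{\mathcal F_{\rm rand}}(g)\to\delta^{\rm st}(g)$ in probability.*

The proof is in Appendix B.4. Part 2 uses small strength and a steering vector built from $v_1$ and $v_\star$. We do not claim that the DiM vector attains it.

## 5 Analysis of the Window

Assumptions 3.2 and 3.3 are in force throughout this section. Proofs are in Appendix B.5.

### 5.1 How Much Wider than an SAE Must a Training-Free Lift Be?

**Corollary 5.1 (Binary features).** *Let the active features equal $1$. If $p_*<\infty$, put $N=N_{p_*}$. The optimal training-free error falls from $1$ to $0$ at width $N$ for reading a feature, at width $N^q$ for reading a conjunction of $q$ features, and at width $dN$ for steering. If $nk\ll d^2$, then $N=nk$.*

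*If $k=d^{1-o(1)}$ and $n\ge d^{1+c}$, all these errors tend to $1$ at every polynomial width.*

*In contrast, for any $\mu$ and whenever $k\log n\ll d$, a thresholded encoder of width $n$ that knows $V$ reads each feature with relative error $o_P(1)$.*

So ignorance of the dictionary costs a factor $k$ in the mildest regime. It costs more than any polynomial when $k$ is close to $d$. For scale, $n=10^5$ and $k=50$ give $nk=5\cdot10^6$, ignoring constants, while the main experiments of [5] use widths of order $10^4$. The theorems concern constant fractions of variance and do not exclude smaller gains at such widths.

### 5.2 Can Graded Features Be Recovered?

**Corollary 5.2 (Error floor).** *If $\mu$ has infinite support, then at every polynomial width the optimal error for reading $z_1$ has a positive limit. If $\mu$ is uniform on $(0,1]$, this limit is*
$$\prod_{p\in\mathcal W_1}\Big(\frac{p-1}{p+2}\Big)^2 .$$

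The reason is that the first power never lies in the window. For $\mathcal W_1=\{2,\dots,P\}$, the error equals $36/(P(P+1)(P+2))^2$. Each further step multiplies the required width by $k$.

### 5.3 What Is the Best Fisher Ratio?

Let $g$ be a bounded function of one variable with unit norm in $L^2(\mu)$. Draw independent random signs $\beta_j$ once, and split the inputs into two classes by the sign of
$$U=k^{-1/2}\sum_j\beta_j\,g(z_j)\mathbf 1\{z_j\ne0\}.$$
If $\mu$ is symmetric and $g$ is even, the two classes have the same mean activation, so ordinary DiM vanishes.

Let $\mathcal R_\phi$ be the largest ratio of between-class variance to pooled within-class variance among the readouts $w^\top\phi(x)$. Up to normalization, this is the unregularized form of the Fisher ratio in [5]. Let $\zeta_q$ be the $q$-th coefficient of the sign function in the orthonormal Hermite basis.

**Corollary 5.3 (Fisher ratio).** *For every training-free lift independent of $\beta$,*
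$$\limsup\ \mathbb E\,\frac{\mathcal R_\phi}{1+\mathcal R_\phi}\ \le\ \sum_{q\ge1}\zeta_q^2\,\big(1-\delta_q(g^{\otimes q})\big).$$
*For the random lift (1), the limit exists and equality holds.*

For binary features, the right side is $0$ when $m\ll N$ and $2/\pi$ when $N\ll m\ll N^3$.

### 5.4 Do the Biases Matter?

**Corollary 5.4 (The bias-free lift).** *Let Assumption 3.3(a) hold, let $\mu$ be symmetric, let $q=1$, and take $b=0$ in (1). If $g$ is even, then $\mathcal E_\phi(g)\to\delta_1(g)$. If $g$ is odd, then $\mathcal E_\phi(g)\to1$ at every width. Both limits are in probability.*

In this setting, HiDRA's lift is optimal for the variance-type signals that motivated it, and it cannot read the signed value of a feature.

## 6 Related Work

**Random features.** The closest result is the staircase of Ghorbani et al. [7], completed at the critical widths by Hu et al. [8]. For data uniform on a sphere, width between $d^p$ and $d^{p+1}$ gives the polynomials of degree at most $p$. Our data are not isotropic, and our targets are rare latent variables. As a result, the steps occur at $nk^{p-1}$, and the window has a lower edge as well as an upper one.

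Lower bounds for fixed feature maps by dimension counting appear in [9–12]. Step 2 of Appendix B.1 applies that idea to derivative tensors. Bounding derivatives by a Hermite expansion in the noise is close to the low-degree estimation method of Schramm and Wein [13]. Our upper bounds use the usual Monte Carlo argument for random features [14]. Random expansions have also been studied in neuroscience [15].

**Superposition.** Garg et al. [16] show that reading all $k$-sparse inputs linearly needs dimension nearly quadratic in $k$. Vompa [17] and Li et al. [18] treat random inputs, with linear or thresholded probes that know the dictionary. Power nonlinearities in trained toy autoencoders are analyzed in [19]. These works do not bound the width of a map that is independent of the dictionary.

**Steering and SAEs.** Korznikov et al. [20] find that SAEs with frozen random components score well on several benchmarks. In our model, Theorem 3.4 gives the limit of what a frozen encoder recovers linearly of the true features. Kernel steering methods [21, 22] build their features from activations, so they are not training-free in our sense.

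## 7 Concluding Remarks

Under random sparse superposition, a training-free lift exposes an explicit window of powers of the features, and one random LeakyReLU layer with biases already exposes all of it. The results have limits. They assume Gaussian directions and independent features, concern a single lift followed by a linear operation, and do not give the error at the thresholds. We have not proved the noiseless law for binary features or for $k\le\sqrt d$, nor the steering law without noise. We also have not tested the predictions on language models.

## Appendix A: Further Notation and Definitions

In all lower bounds we multiply the input by $\sqrt d$. The directions become standard Gaussian vectors $\gamma_j=\sqrt d\,v_j$, and the noise has variance $\tau k$ per coordinate. Write $\Gamma t=\sum_{r\le q}t_r\gamma_r$. Let $P_uF(y)=\mathbb EF(y+\sqrt u\,\xi)$ be the heat semigroup.

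The Hermite tensors are defined by
$$e^{\lambda^\top\gamma-|\lambda|^2/2}=\sum_\ell\langle\lambda^{\otimes\ell},\mathrm{He}_\ell(\gamma)\rangle/\ell!.$$
For a multi-index $p$, put $\mathbf H_p=\bigotimes_r\mathrm{He}_{p_r}(\gamma_r)$. The second-moment operator of $\mathbf H_p$ is $p!$ times an orthogonal projection. Hence, for a fixed subspace $W$,
$$\mathbb E\|\operatorname{proj}_W\mathbf H_p\|^2\le p!\,\dim W,\qquad\mathbb E\|\mathbf H_p\|^2\le p!\,d^{|p|}. \tag{2}$$
We also use $\|\nabla^\ell\Delta^jF\|\le d^{j/2}\|\nabla^{\ell+2j}F\|$, which follows from Cauchy–Schwarz.

The next lemma restates Parseval's identity and Mehler's formula. The function $F$ may be vector-valued.

**Lemma A.1.** *Suppose $P_\nu|F|^2(y)<\infty$. Then*
$$\sum_\ell\frac{\nu^\ell}{\ell!}\|\nabla^\ell P_\nu F(y)\|^2=P_\nu|F|^2(y). \tag{3}$$
*The map $(u,y')\mapsto P_{\nu-u}F(y+y')$ is holomorphic for $|u|<\nu$ and $y'\in\mathbb C^d$. If $\nu>q$, then for every $\Gamma$,*
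$$P_{\nu-|t|^2}F(y+\Gamma t)=\sum_p\frac{t^p}{p!}\big\langle\nabla^{|p|}P_\nu F(y),\mathbf H_p\big\rangle, \tag{4}$$
*with absolute convergence on $[-1,1]^q$.*

*Proof.* Identity (3) is Parseval's identity for the Hermite expansion of $F(y+\sqrt\nu\,\xi)$. The density of $\mathcal N(y',(\nu-u)I)$ relative to $\mathcal N(0,\nu I)$ extends to a holomorphic $L^2$-valued function on $|u|<\nu$, because there $\operatorname{Re}(\nu-u)^{-1}>(2\nu)^{-1}$. This gives holomorphy, and hence absolute convergence of the Taylor series in $t$. Each Taylor coefficient is a continuous linear functional of $F$ in the Gaussian $L^2$ space. For $F(x)=e^{\lambda^\top x}$, formula (4) is the definition of the Hermite tensors, and these functions span a dense subspace. ∎

## Appendix B: Omitted Proofs

### B.1 Proof of Theorem 3.4, Part 1

Condition on $\phi$ and on $\gamma_j$ for $j>q$. Let $X$ be the activation with the first $q$ features removed. For a readout $f$, define
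$$h(y)=\mathbb Ef(X+y),\qquad\|f\|_y^2=\mathbb E|f(X+y)|^2 .$$
Thus $h(\Gamma t)$ is the mean of $f(x)$ given $(z_1,\dots,z_q)=t$. We first replace $h$ by a family of functions from which a little noise has been removed.

**Lemma B.1.** *Under Assumption 3.3, there are functions $h_u$, $0\le u\le q$, depending linearly on $f$ and not on $\Gamma$, with the following properties at every $y$ where $\|f\|_y<\infty$:*
$$|h_u(y)-h(y)|\le o(1)\,\|f\|_y, \tag{5}$$
$$\|\nabla^\ell h_u(y)\|^2\le C\,\ell!\,(C/k)^\ell\,\|f\|_y^2\quad\text{for all }\ell\ge0, \tag{6}$$
$$h_{u+|t|^2}(y+\Gamma t)=\sum_p\frac{t^p}{p!}\big\langle\nabla^{|p|}h_u(y),\mathbf H_p\big\rangle\quad\text{for }t\in[-1,1]^q,\ u+|t|^2\le q. \tag{7}$$
*The bounds are uniform in $f,y,u$, and the series converges absolutely. The same holds for vector-valued $f$.*

*Proof.* Put $F(y)=\mathbb E_zf(y+\sum_{j>q}z_j\gamma_j)$.

*Case (a).* Let $\nu=\tau k$ and $h_u=P_{\nu-u}F$. By Lemma A.1 and the heat equation, $h_u=\sum_j(-u/2)^j\Delta^jh/j!$. By (3) and Jensen's inequality, $\|\nabla^\ell h(y)\|^2\le\ell!\,\nu^{-\ell}\|f\|_y^2$. Since $(\ell+2j)!\le2^{\ell+4j}\ell!\,(j!)^2$, we get
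$$\frac{(u/2)^j}{j!}\|\nabla^\ell\Delta^jh(y)\|\le\sqrt{\ell!}\,(2/\nu)^{\ell/2}\,(2u\sqrt d/\nu)^j\,\|f\|_y .$$
As $\sqrt d\ll\nu$, summing over $j\ge0$ gives (6). Summing over $j\ge1$ with $\ell=0$ gives (5).

*Case (b).* Let $\varrho$ be the density of $\tau k$, and put $\lambda(\nu)=\min_{0\le u\le q}\varrho(\nu-u)$. The density of $\tau$ is uniformly continuous and $k\to\infty$, so $\int\lambda\to1$. Define
$$h_u=\int P_{\nu-u}F\;\lambda(\nu)\,d\nu=\int P_\nu F\;\lambda(\nu+u)\,d\nu .$$
We have $\lambda(\nu+u)\le\varrho(\nu)$. Cauchy–Schwarz therefore gives (5), with factor $(1-\int\lambda)^{1/2}$. Applying (3) for each $\nu\ge ck$ gives (6).

In both cases, (7) follows from (4). ∎

A readout with $\mathbb E[f^2\mid V]>4\theta^q$ has relative error at least $1\ge\delta_q(g)$. So we assume $\mathbb E[f^2\mid V]\le4\theta^q$. All estimates below are uniform over such $f$.

For $S\subseteq\{1,\dots,q\}$, let $t^S$ be $t$ with the coordinates in $S$ set to zero. The probability that exactly the features in $S$ are inactive among the first $q$ is $\theta^{q-|S|}(1-\theta)^{|S|}$. Hence
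$$\int\|f\|^2_{\Gamma t^S}\,d\mu^q(t)\le C\theta^{|S|}. \tag{8}$$
In particular, $\|f\|_0^2\le C\theta^q$.

**Step 1: a power series for the conditional mean.** By (7),
$$H(t):=h_{|t|^2}(\Gamma t)=\sum_pc_pt^p,\qquad c_p=\langle\nabla^{|p|}h_0(0),\mathbf H_p\rangle/p! .$$
By (5) and (8) with $S=\emptyset$, we have $\|H-h(\Gamma\,\cdot)\|_{L^2(\mu^q)}=o(1)$.

**Step 2: high powers are too expensive.** Let $D$ be the largest $\ell\ge q$ with $n^qk^{\ell-q}\ll m$, and let $D=q-1$ if there is none. As $f$ ranges over the readouts with $\|f\|_0<\infty$, the tensors $\nabla^\ell h_0(0)$ fill a space $W_\ell$ of dimension at most $m+1$. This space does not depend on $\Gamma$.

For $|p|=\ell$, we have
$$|c_p|\le\|\nabla^\ell h_0(0)\|\,\|\operatorname{proj}_{W_\ell}\mathbf H_p\|/p!.$$
By (6), (2) and $\ell!/p!\le q^\ell$, it follows that $|c_p|\le\|f\|_0Z_p$, where $Z_p$ does not depend on $f$ and
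$$\mathbb EZ_p^2\le Cm\,(Cq/k)^\ell .$$
There are at most $q^\ell$ multi-indices of order $\ell$. Summing the geometric series and applying Markov's inequality gives
$$\sum_{|p|>D}|c_p|=O_P\Big(\sqrt{\theta^qm\,k^{-D-1}}\Big)=O_P\Big(\sqrt{m/(n^qk^{D+1-q})}\Big)=o_P(1). \tag{9}$$
The last equality uses the maximality of $D$ and Assumption 3.2.

**Step 3: low powers are swamped.** Let $\bar p=\min(p_*,D+1)$. Let $\Pi_r$ be the operator on power series that keeps the terms with $p_r<\bar p$, and let $\Pi_S=\prod_{r\in S}\Pi_r$.

Fix $S\ne\emptyset$. Expand $H$ in the variables $t_r$, $r\in S$, by (7) at $y=\Gamma t^S$ and $u=|t^S|^2$. This gives
$$\Pi_SH(t)=\sum_{p\in\{0,\dots,\bar p-1\}^S}\frac{t^p}{p!}\big\langle\nabla^{|p|}h_{|t^S|^2}(\Gamma t^S),\mathbf H_p\big\rangle .$$
The sum is finite. By Cauchy–Schwarz, (6), (8) and (2),
$$\|\Pi_SH\|^2_{L^2(\mu^q)}=O_P\Big(\sum_p\prod_{r\in S}\theta\,(d/k)^{p_r}\Big)=o_P(1), \tag{10}$$
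because $\theta(d/k)^j=d^j/N_j\to0$ for $0\le j<p_*$.

**Step 4: conclusion.** By inclusion–exclusion and (10), $H$ is within $o_P(1)$ of $\prod_r(I-\Pi_r)H$ in $L^2(\mu^q)$. By (9), dropping the terms of degree above $D$ from this series changes it by $o_P(1)$. Every remaining monomial has $|p|\le D$ and $p_r\ge p_*$ for all $r$, so its exponent lies in $\mathcal W_q$.

Thus $h(\Gamma\,\cdot)$ is within $o_P(1)$ of the span of the window. Jensen's inequality on the event that all $q$ features are active gives
$$\theta^{-q}\,\mathbb E[(f-Y_g)^2\mid V]\ge\|h(\Gamma\,\cdot)-g\|^2_{L^2(\mu^q)}\ge\delta_q(g)-o_P(1).\qquad∎$$

### B.2 Proof of Theorem 3.4, Part 2

Here we use the original scaling and allow any bounded $\tau\ge0$. Put $\tilde x=(x,\sqrt k)$ and $\rho(x)=\sqrt k/|\tilde x|\le1$. Let $\tilde a\sim\mathcal N(0,I_{d+1})$. The rows $\tilde a_i=(a_i,b_i)$ of $(A,b)$ are independent copies of $\tilde a$.

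**Lemma B.2.** *Fix $j\ge2$, $\epsilon>0$, $\rho_0\in(0,1)$ and $\varsigma\in\{\sigma,\sigma^{-1}\}$. There is a polynomial $R$ with $|R-1|\le\epsilon$ on $[\rho_0,1]$ that has the following property. For all $y_1,\dots,y_j\in\mathbb R^d$, there is a weight $\omega(\tilde a)$ with*
$$\mathbb E\big[\omega(\tilde a)\,\varsigma(\tilde a^\top\tilde x)\big]=R(\rho(x))\prod_iy_i^\top x,\qquad\|\omega\|_{L^4}\le Ck^{(j-1)/2}\prod_i|y_i| .$$

*Proof.* For even $\ell\ge2$ and $Z\sim\mathcal N(0,1)$, the number $\hat\varsigma_\ell=\mathbb E\,\varsigma(Z)\mathrm{He}_\ell(Z)$ is a nonzero multiple of $\mathrm{He}_{\ell-2}(0)$. So it is nonzero. Since $\varsigma$ is positively homogeneous,
$$\mathbb E\,\varsigma(\tilde a^\top\tilde x)\,\mathrm{He}_\ell(\tilde a)=\hat\varsigma_\ell\,|\tilde x|^{1-\ell}\,\tilde x^{\otimes\ell}.$$
For even $\ell\ge j$, contract this identity with $y_1,\dots,y_j$ and $\ell-j$ copies of the last basis vector. Then multiply by $k^{(j-1)/2}/\hat\varsigma_\ell$. The right side becomes $\rho^{\ell-1}\prod_iy_i^\top x$. The resulting weight satisfies the $L^4$ bound, by (2) and the equivalence of moments for Gaussian polynomials of fixed degree. By the Weierstrass theorem, the functions $\rho^{\ell-1}$ with even $\ell\ge j$ span a dense subspace of $C[\rho_0,1]$. ∎

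Choose $\rho_0$ so that $\rho(x)\ge\rho_0$ with probability tending to one, even conditionally on $z_1,\dots,z_q$. Fix $p\in\mathcal W_q$. Apply the lemma with $\varsigma=\sigma$ to $M_p(x)=\prod_r(v_r^\top x)^{p_r}$, and use the readout
$$f(x)=\frac1m\sum_i\omega(\tilde a_i)\,\phi_i(x).$$
In the following, expectations also average over $V$ and the lift.

*Sampling error.* The summands are independent given $V$ and $x$, so
$$\mathbb E\big(f-R(\rho)M_p\big)^2\le Ck^{|p|}/m=o(\theta^q),$$
because $\prod_rN_{p_r}=\theta^{-q}k^{|p|}\ll m$.

*Interference.* Conditionally on $z_1,\dots,z_q$, each fixed $L^a$-norm of $v_r^\top x-z_r$ is $O(\sqrt{k/d})$. Suppose the set $S$ of inactive features among the first $q$ is nonempty. Then $z^p=0$. By Hölder's inequality, this event contributes at most
$$C\theta^{q-|S|}\prod_{r\in S}(k/d)^{p_r}=o(\theta^q)$$
to $\mathbb E(R(\rho)M_p-z^p)^2$, since each $p_r\ge p_*$. The event $S=\emptyset$ contributes at most $(\epsilon^2+o(1))\theta^q$.

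So $\mathbb E(f-z^p)^2\le(\epsilon^2+o(1))\theta^q$. Combine these readouts with the coefficients of the projection of $g$ onto the span of the window. Markov's inequality, with $\epsilon$ arbitrary, gives $\mathcal E_\phi(g)\le\delta_q(g)+o_P(1)$. Part 1 gives the reverse bound. ∎

### B.3 Proof of Theorem 3.6

The weights in Appendix B.2 satisfy $\mathbb E|w|^2\le Ck^{|p|-1}/m\to0$, and that argument allows $\tau=0$. The random lift is also $O(\sqrt m)$-Lipschitz with probability tending to one. So only the lower bound needs proof.

Condition on $\phi$. Averaging a readout over the noise lowers its error and does not increase the Lipschitz constant. We may therefore take $\tau=0$. Next replace $\phi$ by $P_{u_0}\phi$, where $u_0$ is a sufficiently small inverse power of $d$. This changes every admissible readout by $o(\theta^{q/2})$, uniformly.

Let $\Lambda\le d^C$ bound the Frobenius norm of the Jacobian before this smoothing. Applying (3) to the Jacobian gives
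$$\sup_y\|\nabla^\ell P_u\phi(y)\|^2\le\Lambda^2\,\ell!\,(u+u_0)^{1-\ell}\qquad(\ell\ge1,\ u\ge0). \tag{11}$$
For a set $J$ omitting a bounded number of features, define
$$\Phi_J(y)=\mathbb E_z\,\phi\Big(y+\sum_{j\in J}z_j\gamma_j\Big).$$
With $J_0=\{q+1,\dots,n\}$, we have $h=w^\top\Phi_{J_0}+w_0$. In the next two lemmas, expectations are over the dictionary.

**Lemma B.3 (Unknown features act as noise).** *For all $y$, $u\ge0$ and $\ell\ge1$,*
$$\mathbb E\|\nabla^\ell P_u\Phi_J(y)\|^2\le\Lambda^2\,\ell!\,\big[(ck)^{1-\ell}+e^{-ck}(u+u_0)^{1-\ell}\big]. \tag{12}$$
*For fixed $\ell$, this is at most $C_\ell\,d^{C_0}k^{-\ell}$, where $C_0$ does not depend on $\ell$.*

*Proof.* Write the square as an average over two independent feature vectors $z,z'$ on $J$. Each squared norm has mean of order $k$, while the supports overlap in at most $k^2/n=o(k)$ places on average. By Chernoff bounds, the Gram matrix of $z,z'$ dominates $ckI_2$ except with probability $e^{-ck}$.

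On this event, the Gaussian pair $(\sum z_j\gamma_j,\sum z'_j\gamma_j)$ has the law of another Gaussian pair plus two independent $\mathcal N(0,ckI)$ vectors. Integrate these two vectors out and apply (11) with $u+ck$. On the exceptional event, apply (11) with $u$. ∎

**Lemma B.4 (Smoothness in the amplitudes).** *Let $S$ be a set of bounded size disjoint from $J$. For $t\in[-1,1]^S$, every $y$, and every multi-index $\beta$ of fixed order $L\ge1$,*
$$\mathbb E\Big|\partial_t^\beta\,\Phi_J\Big(y+\sum_{j\in S}t_j\gamma_j\Big)\Big|^2\le C_L\,d^{C_0}(\sqrt d/k)^L .$$

*Proof.* Let $y_t=y+\sum_{j\in S}t_j\gamma_j$. The left side equals $\partial_t^\beta\partial_{t'}^\beta\,\mathbb E\langle\Phi_J(y_t),\Phi_J(y_{t'})\rangle$ at $t'=t$. By Gaussian integration by parts (Price's theorem [23]), $\partial_{t_j}$ acts inside the expectation as $t_j\Delta_1+t'_j\,\nabla_1\!\cdot\!\nabla_2$. The subscripts indicate the two arguments, and $\partial_{t'_j}$ acts symmetrically.

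Each of the $2L$ derivatives either introduces one such operator with a linear coefficient, or lowers the degree of the coefficient by one. So every surviving term contains $i$ operators, with $L\le i\le2L$. Up to a bounded coefficient, it has the form
$$\mathbb E\big\langle\nabla^{j}\Delta^{a}\Phi_J(y_t),\ \nabla^{j}\Delta^{a'}\Phi_J(y_t)\big\rangle,\qquad j+a+a'=i .$$
Both factors are differentiated at least once. The point $y_t$ is independent of $\Phi_J$. By Lemma B.3 and Cauchy–Schwarz, the term is at most
$$Cd^{C_0}d^{(a+a')/2}k^{-i}\le Cd^{C_0}(\sqrt d/k)^L.\qquad∎$$

We can now prove a Bernstein inequality relative to the actual distribution of activations. Since $d\ll n$, the event $\Omega=\{\sum_{j\in J_0}\gamma_j\gamma_j^\top\succeq nI/2\}$ has probability tending to one.

**Lemma B.5 (Bernstein inequality).** *Fix $\ell\ge1$ and $K>0$. On $\Omega$, every admissible readout satisfies*
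$$\|\nabla^\ell h(y)\|\le C_{\ell,K}\,k^{-\ell/2}\|f\|_y+\eta(y).$$
*Here $\eta(y)$ depends on neither $f$ nor $\Gamma$, and $\sup_y\mathbb E\eta(y)^2\le C_{\ell,K}\,d^{-K}$.*

*Proof.* Let $Q(z)=f(y+\sum_{j\in J_0}z_j\gamma_j)$. By the chain rule, on $\Omega$,
$$(n/2)^\ell\|\nabla^\ell h(y)\|^2\le\ell!\sum_{|\alpha|=\ell}(\mathbb E_z\partial^\alpha Q)^2 . \tag{13}$$

*Replacing derivatives by correlations.* Fix $L>\ell$. Since $\mu$ has infinite support, $\|\cdot\|_{L^2(\mu)}$ is a norm on the polynomials of degree less than $L$. For such a polynomial $P$ and $1\le a\le\ell$, equivalence of norms gives
$$|\mathbb EP^{(a)}(z_1)|^2\le C\|P-P(0)\|^2_{L^2(\mu)}\le\frac{C}{\theta(1-\theta)}\operatorname{Var}P(z_1).$$
So there is a centered polynomial $\chi_a$ with $\mathbb E\chi_a(z_1)^2\le C/\theta$ such that $\mathbb E[\chi_a(z_1)P(z_1)]=\mathbb EP^{(a)}(z_1)$ for all these $P$.

Put $\chi_\alpha=\prod_{j\in\operatorname{supp}\alpha}\chi_{\alpha_j}(z_j)$. These functions are orthogonal when their supports differ, and at most $2^\ell$ of them share a support. Bessel's inequality gives
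$$\sum_{|\alpha|=\ell}(\mathbb E_zQ\chi_\alpha)^2\le C\theta^{-\ell}\|f\|_y^2 . \tag{14}$$

*The error of the replacement.* Let $S=\operatorname{supp}\alpha$. The difference $\mathbb E_z\partial^\alpha Q-\mathbb E_zQ\chi_\alpha$ depends only on
$$Q_S(t)=\mathbb E[Q\mid z_S=t]=w^\top\Phi_{J_0\setminus S}\Big(y+\sum_{j\in S}t_j\gamma_j\Big)+w_0 .$$
It vanishes when $Q_S$ is a polynomial of degree less than $L$. Subtract the Taylor polynomial of $Q_S$ at zero and use the integral form of the remainder. The difference is then at most
$$C\,\mathbb E_z\Big[(1+|\chi_\alpha|)\sum_{|\beta|=L}\int_0^1|(\partial^\beta Q_S)(rz_S)|\,dr\Big].$$
By Lemma B.4 and Minkowski's inequality, this is at most $|w|\eta_\alpha(y)$. Here $\eta_\alpha(y)$ does not depend on $f$, and $\mathbb E\eta_\alpha(y)^2\le Cn^\ell d^{C_0}(\sqrt d/k)^L$.

There are at most $n^\ell$ indices $\alpha$, and $|w|\le d^C$. Since $\sqrt d/k\le d^{-c}$, a large enough $L$ makes the total squared error $O(d^{-K})$ in expectation. Combine (13) and (14), using $n\theta=k$. ∎

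*Completion of the proof.* Put $\nu=4q^3$ and $h_u=P_{\nu-u}h$ for $0\le u\le q$. Identity (7) holds by Lemma A.1. For $r=\nu-u$, Taylor's formula for the heat semigroup gives
$$\nabla^\ell P_rh=\sum_{j<M}\frac{(r/2)^j}{j!}\nabla^\ell\Delta^jh+\int_0^r\frac{(r-r')^{M-1}}{2^M(M-1)!}\,\nabla^\ell\Delta^MP_{r'}h\;dr' .$$
By Lemma B.5, the $j$-th term is at most $Ck^{-\ell/2}(\sqrt d/k)^j\|f\|_y$, plus an additive error. The term with $\ell=j=0$ is bounded by Jensen's inequality. By Lemma B.3, the remainder is at most $|w|$ times a variable of root mean square $Cd^{C_0/2}(\sqrt d/k)^M$.

Take $M$ large. Then (5) holds, and (6) holds for any fixed finite range of $\ell$, up to additive errors. These errors depend on neither $f$ nor $\Gamma$. Their mean square is $O(d^{-K})$ for any prescribed $K$, uniformly in $y$ and $u$.

The only step of Appendix B.1 that uses unbounded orders is (9). For $|p|=\ell\ge1$,
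$$|c_p|\le|w|\,\big|\langle\nabla^\ell P_\nu\Phi_{J_0}(0),\mathbf H_p\rangle\big|/p!.$$
By (2) and (12), the factor multiplying $|w|$ has mean square at most
$$\Lambda^2q^\ell\big[(ck)^{1-\ell}+e^{-ck}\nu^{1-\ell}\big].$$
Sum the square roots over $|p|>D'$. Since $\nu=4q^3$, the series converges, and a large enough fixed $D'$ gives $\sum_{|p|>D'}|c_p|=o_P(1)$.

The orders $D<|p|\le D'$ are handled as in Step 2, and Steps 1, 3 and 4 are unchanged. In these steps the additive errors are evaluated at points $\Gamma t^S$ independent of them, and are multiplied by factors that are $O_P$ of a fixed power of $d$. Choosing $K$ large makes them $o_P(1)$. ∎

### B.4 Proof of Theorem 4.2

**Part 1.** If $\star=2$, work on the event $z_2=0$, which has probability $1-o(1)$, and remove both features from $X$. Condition on $\mathcal F$ and the remaining directions. As before, we may assume $\mathbb E[|f|^2\mid V]\le C\theta$. Then $\|f\|_0^2\le C\theta$ and $\int\|f\|^2_{t\gamma_1}d\mu\le C$.

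Apply Lemma B.1 to the vector field $f$, and define
$$H(t)=d^{-1/2}\Big[\gamma_\star^\top h_{t^2}(t\gamma_1)-\mathbf 1\{\star=1\}\;t\,(\operatorname{div}h_{t^2})(t\gamma_1)\Big].$$
By (6), $|\operatorname{div}h_u(y)|\le C\sqrt{d/k}\,\|f\|_y$. Together with (5), this shows that $H$ is within $o_P(1)$ of $v_\star^\top h(t\gamma_1)$ in $L^2(\mu)$.

By (7), $H(t)=\sum_pc_pt^p$, where
$$c_p=\frac{\langle\nabla^ph_0(0),G_p\rangle}{p!\sqrt d},\qquad G_p=\begin{cases}\mathrm{He}_{p+1}(\gamma_1),&\star=1,\\ \gamma_2\otimes\mathrm{He}_p(\gamma_1),&\star=2.\end{cases}$$
For $\star=1$ this uses the recurrence $\mathrm{He}_{p+1}(\gamma)=(\gamma-\nabla_\gamma)\otimes\mathrm{He}_p(\gamma)$.

The tensors $\nabla^ph_0(0)$ lie in a space of dimension at most $\min(m,d^{p+1})$ that is independent of $\gamma_1$ and $\gamma_\star$. For the second type of family, this space is spanned by the $e_j\otimes a_j^{\otimes p}$, because averaging translates of a ridge function gives a ridge function. By (2) and (6), $|c_p|\le\|f\|_0Z_p$, with
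$$\theta\,\mathbb EZ_p^2\le C^{p+1}\,\frac{\min(m/d,\ d^p)}{N_p}.$$
For each $p$ outside the steering window, the right side tends to zero. For large $p$ it decays geometrically in $p$. So $\sum|c_p|=o_P(1)$, the sum being over exponents outside the window.

Finally, $|v_\star|\to1$ in probability. Projecting the error onto $v_\star$ and applying Jensen's inequality, as in Step 4, proves part 1.

**Part 2.** Return to the original scaling. If the window is empty, take $\omega=0$. Otherwise $m\gg d$, so $A^\top A/m\to I$ in operator norm, in probability. Since $\sigma^{-1}$ is Lipschitz, dominated convergence gives, in mean square over $x$,
$$\lim_{\alpha\downarrow0}\frac{T_{\alpha\omega}(x)-x}{\alpha}=\Big(\frac{A^\top A}m\Big)^{-1}\frac1m\sum_ia_i\,\omega_i\,(\sigma^{-1})'(\tilde a_i^\top\tilde x). \tag{15}$$
Fix $p$ in the window. Take $\omega_i=\omega(\tilde a_i)$ from Lemma B.2, applied with $\varsigma=\sigma^{-1}$ to $(v_1^\top x)^p(v_\star^\top x)$. The average in (15) has mean
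$$\nabla\big[R(\rho(x))\,(v_1^\top x)^p\,(v_\star^\top x)\big],$$
and its expected total variance is $O(dk^p/m)=o(\theta)$.

Since $|\nabla\rho|\le k^{-1/2}$, the term containing $\nabla R(\rho)$ has mean square $O(\theta/k)$. For $\star=1$, the remaining terms equal $(p+1)R(\rho)(v_1^\top x)^pv_1$, and we divide $\omega$ by $p+1$. For $\star=2$, they equal
$$R(\rho)\big[(v_1^\top x)^pv_2+p\,(v_1^\top x)^{p-1}(v_2^\top x)\,v_1\big].$$
Condition on which of $z_1,z_2$ are active and use $p\ge p_*\ge2$. The second summand then has mean square $O\big((k/d)^p+\theta k/d+\theta^2\big)=o(\theta)$.

In both cases, the interference estimate of Appendix B.2 shows that the average approximates $z_1^pv_\star$ with mean square error at most $(\epsilon^2+o(1))\theta$. The limit (15) is linear in $\omega$, so we can combine the powers in the window. Markov's inequality, with $\epsilon$ arbitrary, and part 1 complete the proof. ∎

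### B.5 Proofs of the Corollaries

**Corollary 5.1.** For binary features, $L^2(\mu^q)$ is one-dimensional. The error is therefore $0$ or $1$ according to whether the window is nonempty. If $k=d^{1-o(1)}$ and $n\ge d^{1+c}$, then $d^p/N_p=(k/n)(d/k)^p\to0$ for every $p$, so $p_*=\infty$.

For the last claim, put $y_j=v_j^\top x$ and use the encoder $y_j\mathbf 1\{|y_j|>\lambda\}$ with $\lambda=C\sqrt{k\log n/d}$. Given $v_j$, $z$ and $\tau$, the variable $y_j-z_j|v_j|^2$ is a centered Gaussian. Its variance is $O(k/d)$ outside an event of probability $e^{-ck}$. So for large $C$, inputs with $z_j=0$ contribute $o(\theta)$ to the error. On the other inputs, the error is at most $|y_j-z_j|+\lambda$, which tends to zero in mean square. ∎

**Corollary 5.2.** The window is finite and does not contain $1$. A nonzero polynomial cannot vanish on an infinite set, so $t$ is not in the span of the window. Müntz's formula [24, §4.2] states that the squared distance in $L^2[0,1]$ from $t^a$ to the span of the $t^p$, $p\in W$, is
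$$\frac1{2a+1}\prod_{p\in W}\Big(\frac{p-a}{p+a+1}\Big)^2.$$
Take $a=1$ and divide by $\|t\|^2=1/3$. ∎

**Corollary 5.3.** Let $\mathsf L=\pm1$ be the class label. Let $\mathsf P$ be the orthogonal projection onto the square-integrable affine readouts, given $V$ and $\phi$. By the decomposition of variance into between-class and within-class parts,
$$\frac{\mathcal R_\phi}{1+\mathcal R_\phi}=\frac{\|\mathsf{PL}\|^2-(\mathbb E_z\mathsf L)^2}{1-(\mathbb E_z\mathsf L)^2}.$$

Put $Y_j=g(z_j)\mathbf 1\{z_j\ne0\}$ and $y_j=\beta_jY_j/\sqrt k$. Jointly over $\beta$ and $z$, the sum $U=\sum_jy_j$ converges to a standard Gaussian with all moments. Also $\sum_jy_j^2\to1$, and $\sum_jy_j^a\to0$ for $a\ge3$, in every $L^r$ with $r<\infty$. Newton's identities then give
$$\mathrm{He}_q(U)-q!\sum_{|T|=q}\prod_{j\in T}y_j\to0\quad\text{in }L^2.$$
Hence, for a large enough fixed $q_0$, the label $\mathsf L$ is asymptotically within any prescribed $L^2$-distance of
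$$\sum_{1\le q\le q_0}\zeta_q\sqrt{q!}\;k^{-q/2}\sum_{|T|=q}\Big(\prod_{j\in T}\beta_j\Big)\prod_{j\in T}Y_j .$$

The products of signs are orthonormal and independent of $\mathsf P$, and the features are exchangeable. So the projection of this sum has expected squared norm
$$\sum_{q\le q_0}\zeta_q^2\;q!\,k^{-q}\binom nq\theta^q\,\big(1-\mathbb E\,\mathcal E_\phi(g^{\otimes q})\big).$$
The same computation for the projection onto constants shows that $\mathbb E_z\mathsf L\to0$ in $L^2$. We have $q!\,k^{-q}\binom nq\theta^q\to1$ and $0\le\mathcal E_\phi\le1$. Apply Theorem 3.4 and let $q_0\to\infty$. ∎

**Corollary 5.4.** If $g$ is even, its projection onto the span of the window uses only even powers. For an even $p$, run Appendix B.2 with $\tilde x=x$ and the single order $\ell=p$. Now $\rho=\sqrt k/|x|$ converges in probability to a positive constant. It has bounded moments conditionally on $z$, because $\tau>0$. A constant rescaling therefore replaces the Weierstrass step, and the same estimates apply.

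If $g$ is odd, note that every readout of $\sigma(Ax)$ is a linear function plus an even function. The law of $(z,x)$ is symmetric under a global sign change, so the even part is orthogonal to $Y_g$ and to all linear functions. The error is thus at least that of the identity lift. That lift has width $d\ll n$ and an empty window, so Theorem 3.4 gives error $1-o_P(1)$. ∎
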